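# Limits of the behavioral equation of state for spatial sensing in shallow one-dimensional landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and ten Wolde showed that a spatial-sensing cell near a shallow harmonic peak obeys a Behavioral Equation of State (BEST): its localization is fixed by the feedforward and feedback transfer entropies. They asked whether a few more collective variables would extend such relations to complex environments. We answer this for their one-dimensional model in static, smooth, confining landscapes of arbitrary shape, in the shallow-gradient limit. Localization is measured by the Fisher information of the position, which equals their inverse variance at a harmonic peak. The BEST is always an upper bound, and we find the largest possible shortfall. Equality holds if and only if the peak is harmonic or the feedback information takes its optimal value $(\sqrt2-1)/2$. For feedback up to this optimum, we determine the feedforward information in every such landscape within universal constant factors: it is the total-variation denoising energy of the gradient. In the same range, the best equation of state with $n$ continuous, dimensionless shape variables has a worst-case error factor of order $\Lambda^{1/(2n+2)}$, where $\Lambda$ bounds the ratio of mean absolute curvature to mean curvature. No finite set of such variables serves all landscapes.

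---

A navigating cell moves according to what it measures, and its motion decides what it measures next. The information flowing from environment to cell limits gradient climbing [1] and, more generally, steady-state control [2]. Das and ten Wolde [3] found that an equality emerges when the transfer entropies [4] in both directions are taken into account. For a spatial-sensing cell near a shallow harmonic peak, their BEST reads

$$
\frac{\mathcal P}{\mathcal P_0}=\frac{\mathcal T_{\rm FF}}{R},\qquad R=\frac12\Big(p+\frac1p\Big),\qquad p=\sqrt{(2\mathcal T_{\rm FB}+1)^2-1}. \tag{1}
$$

Here $\mathcal P/\mathcal P_0$ is the normalized localization, and $\mathcal T_{\rm FF}$ and $\mathcal T_{\rm FB}$ are the normalized feedforward and feedback transfer entropy rates. At given $\mathcal T_{\rm FF}$, performance is highest at $\mathcal T^*_{\rm FB}=(\sqrt2-1)/2$, where $p=R=1$.

Equation (1) contains no parameter of the cell, but it was derived for a single shape of the environment. Ref. [3] asks whether a limited set of collective variables can still predict performance when the environment has structure on many scales. The obstacle is that the feedforward information then becomes the error of a nonlinear filter, which in general has no closed form. Classical filtering theory gives lower bounds [5,6] and asymptotics for a fixed, smooth, monotone signal [7]. The question calls for matching upper and lower bounds that hold uniformly over landscapes.

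Here we prove such bounds for the spatial-sensing model of Ref. [3], in shallow, static, one-dimensional landscapes. We first determine exactly when Eq. (1) holds and how badly it can fail. For feedback up to $\mathcal T^*_{\rm FB}$, we then express the feedforward information, within constant factors, through the geometry of the landscape. Finally, in that range, we find how much accuracy each additional shape variable can buy. All proofs are given in Materials and Methods.

## Results

### Spatial sensing in an arbitrary landscape

The position $x$, sensory output $f$ and velocity $v$ of the cell obey

$$
\dot x=v,\qquad \dot f=-Ff+Gc'(x)+\sqrt{2D_f}\,\psi,\qquad \dot v=-Hv+Jf+\sqrt{2D_v}\,\eta, \tag{2}
$$

with positive parameters and independent unit white noises $\psi,\eta$. Ref. [3] takes $c(x)=-kx^2/2$. As there, $\mathcal T_{\rm FF}$ is the full-history transfer entropy rate from $x$ to $f$ divided by $H$, and $\mathcal T_{\rm FB}$ is the rate from $f$ to $x$ divided by $F$. Set

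$$
D=\frac{D_v}{H^2},\qquad \mathcal P_0=\frac HD,\qquad p=\frac JF\sqrt{\frac{D_f}{D_v}},\qquad \beta=\frac{GJ}{FHD(1+p^2)},
$$

and write the concentration as $\beta c(x)=U(x/L)$.

We call $U$ a *landscape* if it is $C^4$, its derivatives of orders two to four are bounded, and $xU'(x)\le a_1-a_2x^2$ for some $a_1,a_2>0$. It may have any number of peaks. The shallow-gradient limit is $L\to\infty$ with the cell and $U$ fixed. For a parabola this is the limit $k\to0$ of Ref. [3].

Let $\varrho\propto e^U$ be a probability density, with average $\langle\cdot\rangle$ and $L^2$ norm $\|\cdot\|$. Define

$$
\ell=U',\qquad h=R\ell,\qquad \mathcal I=\langle \ell^2\rangle=-\langle \ell'\rangle .
$$

In shallow gradients the dynamics reduces to

$$
dY=h(X)\,dt+dB,\qquad dX=p\,dY+dW, \tag{3}
$$

where $B$ and $W$ are independent Brownian motions. The process $Y$ is the sensory record, and the rescaled position $X$ has stationary density $\varrho$. In the steady state, let $\mathcal Y_t$ be the σ-field of all increments of $Y$ before time $t$, and put

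$$
\hat h_t=\mathbb E[h(X_t)\mid\mathcal Y_t],\qquad \mathcal E=\mathbb E\big(h(X_t)-\hat h_t\big)^2 .
$$

**Lemma 1.** *For every landscape and all large $L$, Eq. (2) has a steady state. In any steady state, $\mathcal T_{\rm FB}=(\sqrt{1+p^2}-1)/2$. As $L\to\infty$, the law of $x/L$ tends to $\varrho$ and $L^2\mathcal P_0\mathcal T_{\rm FF}\to\mathcal E$.*

The two definitions of $p$ therefore agree in every landscape. From now on the shallow-gradient limit is taken first, and $\mathcal T_{\rm FF}$ denotes its leading term $\mathcal E/(L^2\mathcal P_0)$. We measure localization by the Fisher information of the limiting positional distribution, $\mathcal P=\mathcal I/L^2$. Then

$$
\frac{\mathcal P}{\mathcal P_0}=\frac{\mathcal I}{\mathcal E}\,\mathcal T_{\rm FF}. \tag{4}
$$

The variance $\sigma_x^2$ of that distribution satisfies $1/\sigma_x^2\le\mathcal P$ by the Cramér–Rao inequality, with equality at a harmonic peak. Every upper bound on $\mathcal P$ thus also bounds the performance measure of Ref. [3].

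### The BEST is an upper bound, attained in exactly two cases

**Theorem 1.** *In the shallow-gradient limit, for every landscape and every $\mathcal T_{\rm FB}>0$,*

$$
\frac{\mathcal T_{\rm FF}}{R^2}\le\frac{\mathcal P}{\mathcal P_0}\le\frac{\mathcal T_{\rm FF}}{R}. \tag{5}
$$

*The upper bound is an equality if and only if $U$ is quadratic or $\mathcal T_{\rm FB}=\mathcal T^*_{\rm FB}$. For each $\mathcal T_{\rm FB}$, the infimum of $\mathcal P/(\mathcal P_0\mathcal T_{\rm FF})$ over landscapes is $1/R^2$.*

The optimum found in Ref. [3] is therefore the only value of the feedback information at which all landscapes obey the same equation of state. The agreement degrades slowly away from it. For $0.06\le\mathcal T_{\rm FB}\le0.6$ we have $R\le5/4$, so every landscape achieves at least 80% of the performance predicted by Eq. (1).

### Feedforward information is set by the total variation of the gradient

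For weak actuation $R$ is large, and the bounds in Eq. (5) are far apart. To locate a landscape between them, define

$$
\mathcal K=\inf_g\Big\{\langle |g'|\rangle+\langle (h-g)^2\rangle\Big\}, \tag{6}
$$

where $g$ runs over smooth functions whose derivative has compact support. This is the Rudin–Osher–Fatemi denoising energy [8] of the sensed gradient, weighted by the density of cells. It is a convex problem that involves no trajectories. We also define the *ruggedness*

$$
\Lambda_U=\frac{\langle|U''|\rangle}{\langle -U''\rangle}\ge1,
$$

which equals one exactly when $U$ is concave.

**Theorem 2.** *In the shallow-gradient limit, for every landscape and every $0<\mathcal T_{\rm FB}\le\mathcal T^*_{\rm FB}$,*

$$
\tfrac13\,\mathcal K\le\mathcal E\le C_0\,\mathcal K,\qquad C_0=7000. \tag{7}
$$

*For a fixed landscape, as $\mathcal T_{\rm FB}\to0$,*

$$
\frac{\mathcal P}{\mathcal P_0}=[1+o(1)]\,\frac{4\,\mathcal T_{\rm FF}\sqrt{\mathcal T_{\rm FB}}}{\Lambda_U}. \tag{8}
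$$

We have not tried to optimize $C_0$. It is independent of the number of peaks, their sharpness, and the constants in the definition of a landscape. One can read $g$ as the part of the gradient that the sensory history resolves, which costs information in proportion to its absolute slope. The unresolved remainder costs its mean square.

The weak-actuation law $4\mathcal T_{\rm FF}\sqrt{\mathcal T_{\rm FB}}$ of Ref. [3] thus holds precisely for concave landscapes. We show below that $\mathcal K\le R\Lambda_U\mathcal I$. For concave landscapes, Eq. (1) is therefore correct within a universal factor throughout $\mathcal T_{\rm FB}\le\mathcal T^*_{\rm FB}$.

### Rough landscapes change the exponent

The approach to Eq. (8) can be postponed indefinitely by adding structure on fine scales.

**Corollary.** *Fix $0<\alpha<1$, and let $U'(x)=-x+\sum_{j=0}^N2^{-\alpha j}\cos(2^jx)$. In the shallow-gradient limit, for $4^{-(1+\alpha)N}\le\mathcal T_{\rm FB}\le\mathcal T^*_{\rm FB}$,*

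$$
\frac{\mathcal P}{\mathcal P_0}\asymp\mathcal T_{\rm FF}\,\mathcal T_{\rm FB}^{\,1/(1+\alpha)},
$$

*where $\asymp$ means equality within factors that depend only on $\alpha$.*

Any exponent between $1/2$ and $1$ can thus replace the square root, over arbitrarily many decades of feedback information.

### No finite set of shape variables restores an equation of state

We now allow extra collective variables. A *shape variable* is any real function $\theta(U)$ with two properties.

- It is dimensionless: replacing $U(x)$ by $U(x/a)$, with $a>0$, leaves it unchanged. Otherwise one could list $\mathcal P$ itself as a variable.
- It is continuous: $\theta(U+\sum_jz_jV_j)$ is continuous in $z$ for any finite set of sinusoids $V_j$. Otherwise one real number could encode the whole shape.

An equation of state with $n$ shape variables predicts $\mathcal P/\mathcal P_0$ by an arbitrary positive function $\Phi(\mathcal T_{\rm FF},\mathcal T_{\rm FB},\theta_1,\dots,\theta_n)$. Its *error factor* is the supremum of the ratio of prediction to truth, or of its inverse if that is larger. The supremum runs over all cells with $\mathcal T_{\rm FB}\le\mathcal T^*_{\rm FB}$, all widths $L$, and all landscapes with $\Lambda_U\le\Lambda$. Let $\Gamma_n(\Lambda)$ be the infimum of the error factor over all choices of $\Phi$ and $\theta_1,\dots,\theta_n$.

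**Theorem 3.** *In the shallow-gradient limit, for all $n\ge0$ and $\Lambda\ge1$,*

$$
\frac1{\sqrt5}\,\Lambda^{1/(2n+2)}\le\Gamma_n(\Lambda)\le3\sqrt{C_0}\;\Lambda^{1/(2n+2)}. \tag{9}
$$

Keeping the error factor bounded as $\Lambda$ grows requires of order $\log\Lambda$ variables, and that many suffice. The lower bound comes from one cell placed in two landscapes. Both transfer entropies and all $n$ shape variables agree, yet the performances differ by a factor of at least $\Lambda^{1/(n+1)}/5$. Both positional distributions are arbitrarily close to Gaussians, so this lower bound also holds when performance is the inverse variance.

## Discussion

Within the spatial-sensing model, and for shallow static landscapes, these results fix the reach of Eq. (1). It holds everywhere as an inequality, and everywhere as an equality at the optimal feedback. For weaker feedback, the information needed to localize depends on a whole function of the landscape, the dependence of $\mathcal K$ on $R$. Theorem 3 says how well finitely many numbers can summarize that function.

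The closest other work is by Leighton et al. [2]. They bound the information required for control by the rate at which the passive dynamics produces entropy. In our setting this gives $\mathcal P/\mathcal P_0\le\mathcal T_{\rm FF}$. They also show that a time-reversal protocol attains their bound. Equation (3) at $p=1$ is that protocol, so equality at $\mathcal T^*_{\rm FB}$ already follows from their work once Lemma 1 is known. For the cell of Eq. (2), Theorem 1 improves their bound by the best possible factor $R$, and Theorem 2 determines the remaining gap within constants for $p\le1$. Chen et al. [9] relate gradient climbing to single-step transfer entropies through a low-information expansion of a discrete-state model.

Several of our tools are classical. Lemma 2 is a weak form of the relation between Shannon and Fisher information in filtering [6], and the upper bound in Eq. (5) is of the Cramér–Rao type [5]. Equation (8) extends the high-signal asymptotics of Ref. [7] to the non-monotone, closed-loop signal of Eq. (3). Lemma 3 is a dynamical relative of the mutual-information bounds of Ref. [10]. The length $w$ used to prove Eq. (7) is a diagonal Green function, as in Ref. [11], and the antipodal argument comes from the theory of nonlinear widths [12]. To our knowledge, the characterization of equality in Theorem 1, the uniform formula (7) and the minimax law (9) are new.

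The results also have limits. The constant $C_0$ is too large for Eq. (7) to serve as a numerical prediction. We have not proved its upper bound for feedback beyond the optimum, and we do not treat higher dimensions, steep gradients, moving landscapes or temporal sensing. Equation (5), however, contains no loose constant. For cells described by Eq. (2), it predicts that data from different shallow landscapes collapse near $\mathcal T^*_{\rm FB}$ and can only fall below the harmonic curve on either side.

## Materials and Methods

### Information identities

Let $dY=a_t\,dt+dB$ on $[0,T]$, in one or two dimensions, with $\mathbb E\int_0^T|a_t|^2dt<\infty$. Suppose that $a_t$ is determined by $Y_{[0,t]}$, a σ-field $\mathcal G$ and a random element $\xi$, where $(\mathcal G,\xi)$ is independent of $B$. Then the mutual information satisfies [13,14]

$$
2I(\xi;Y\mid\mathcal G)=\int_0^T\mathbb E\big|a_t-\mathbb E[a_t\mid\mathcal G,Y_{[0,t]}]\big|^2dt. \tag{10}
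$$

For trivial $\mathcal G$, the right side also equals $\int_0^T\mathbb E|a_t|^2dt-2\,\mathrm{KL}(Y)$, where $\mathrm{KL}(Y)$ is the relative entropy of the law of $Y$ with respect to Wiener measure. Likewise, the steady-state transfer entropy rate into such a process is half the mean squared error of predicting its drift from its own past [3,15]. We normalize $Y_0=W_0=0$.

### The shallow-gradient limit

This subsection proves Lemma 1. Its constants may depend on the cell and on $U$, but not on $L$.

*Steady state.* Use the time $\tau=2Dt/L^2$ and the variables

$$
X=\frac xL,\qquad Z=\frac1L\Big(x+\frac vH+\frac{Jf}{FH}\Big),\qquad dY=\frac{\sqrt{D/D_f}}{L}\,(df+Ff\,dt).
$$

Equation (2) then gives exactly

$$
dY=h(X)\,d\tau+dB,\qquad dZ=p\,dY+dW,\qquad |Z-X|\le C(|v|+|f|)/L .
$$

For a large constant $A$ and all large $L$, the $\tau$-drift of $Z^2+(v^2+Af^2)/L^2$ is at most $C-C^{-1}(X^2+v^2+f^2)$. This follows from the confinement of $U$, because the terms coupling $X$ to $v$ or $f$ carry a factor $1/L$. Hence a steady state exists, and every steady state has $\mathbb E(X^2+v^2+f^2)\le C$. In particular, $\mathbb E(Z-X)^2=O(L^{-2})$.

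*Feedback information.* In the original time, split $f=f_s+f_n$, where $f_s(t)=G\int_{-\infty}^te^{-F(t-s)}c'(x_s)\,ds$. The remainder $f_n$ is a stationary Ornstein–Uhlenbeck process. The past of $x$ determines $f_s$, and hence the linear observation

$$
\dot v+Hv-Jf_s=Jf_n+\sqrt{2D_v}\,\eta .
$$

Conversely, this observation on $[-T,0]$ and the complete history up to $-T$ determine $x$ on $[-T,0]$. The error of estimating $f$ from the past of $x$ therefore lies between two Kalman–Bucy errors, which coincide as $T\to\infty$. Their common value $\Delta$ solves $2D_f-2F\Delta-J^2\Delta^2/(2D_v)=0$. Thus $\mathcal T_{\rm FB}=J^2\Delta/(4D_vF)=(\sqrt{1+p^2}-1)/2$.

*Convergence of paths.* Compare $(Z,Y)$ with the solution of Eq. (3) started at $Z_0$ and driven by the same noises. By Gronwall's inequality they differ by $O(1/L)$ in $L^2$, uniformly on bounded intervals. Every limit point of the law of $Z_0$ is therefore invariant for Eq. (3), and so equals $\varrho$. Hence $(Z_0,W,Y)$ converges in law to the triple $(X_0,W,Y)$ of Eq. (3). Stationarity of $\mathbb E\,U(Z)$ gives $\mathbb E[\ell(Z)\ell(X)+\ell'(Z)]=0$, so $\mathbb E\,\ell(X)^2\to\mathcal I$.

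*Feedforward information.* The past of $f$ and the past increments of $Y$ determine each other. Thus $\mathcal E_L=L^2\mathcal P_0\mathcal T_{\rm FF}$, computed from the exact rate, is the error of predicting $h(X)$ from those increments. This error decreases if the complete history before time $0$ is revealed, and increases if the record before time $0$ is discarded. For paths on $[0,T]$, Eq. (10) therefore gives

$$
2I(W;Y,Z_0)\le T\mathcal E_L\le T\,\mathbb E\,h(X)^2-2\,\mathrm{KL}(Y).
$$

Mutual information and relative entropy are lower semicontinuous under convergence in law. All limit points of $T\mathcal E_L$ therefore obey the same bounds as $T\mathcal E$ does in the reduced model, namely

$$
2I(W;Y\mid X_0)\le T\mathcal E\le 2I(X_0,W;Y). \tag{11}
$$

These bounds differ by $2I(X_0;Y_{[0,T]})$. By the Markov property and $X_1=X_0+pY_1+W_1$,

$$
I(X_0;Y_{[0,T]})\le I(X_0;Y_{[0,1]},X_1)\le I(X_0;X_0+W_1)+I(X_0,W;Y_{[0,1]})<\infty .
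$$

Dividing by $T$ and letting $T\to\infty$ gives $\mathcal E_L\to\mathcal E$. ∎

The remaining proofs concern Eq. (3).

### Lower bounds from entropy balance

**Lemma 2.** *Let $\Psi(x)$ be a $\mathcal Y_0$-measurable random $C^1$ function with $|\Psi|+|\Psi'|\le C(1+|\hat h_0|+|x|)$. Then*

$$
\mathbb E\big[2\Psi'(X_0)-\Psi(X_0)^2\big]\le\mathcal E .
$$

*Proof.* Put $X^\circ=X_0+W_t=X_t-pY_t$, and let $S$ denote differential entropy. By Eq. (10),

$$
S(X_t\mid\mathcal Y_t)=S(X^\circ\mid\mathcal Y_0)-I(X^\circ;Y_{[0,t]}\mid\mathcal Y_0)\ge S(X^\circ\mid\mathcal Y_0)-t\mathcal E/2 .
$$

All terms are finite, since $S(W_t)\le S(X^\circ\mid\mathcal Y_0)\le S(X^\circ)$. By stationarity the left side equals $S(X_0\mid\mathcal Y_0)$. Hence

$$
I(W_t;X^\circ,\mathcal Y_0)=S(X^\circ\mid\mathcal Y_0)-S(X_0\mid\mathcal Y_0)\le t\mathcal E/2 .
$$

The exponential of $W_t\Psi(X^\circ)-t\Psi(X^\circ)^2/2$ has mean one when $W_t$ is made independent of $(X^\circ,\mathcal Y_0)$. By the variational formula for relative entropy, the true mean of this expression is at most $t\mathcal E/2$. Gaussian integration by parts gives $\mathbb E[W_t\Psi(X^\circ)]=t\,\mathbb E\Psi'(X^\circ)$. Divide by $t$ and let $t\to0$. ∎

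Take $\Psi=\varphi\,(\hat h_0-h)$, where $\varphi$ is $C^1$ with $|\varphi|\le1$ and bounded derivative. Since $\mathbb E\Psi^2\le\mathcal E$,

$$
\mathbb E\big[\varphi'(X_0)\big(\hat h_0-h(X_0)\big)\big]-\langle\varphi h'\rangle\le\mathcal E. \tag{12}
$$

Applying this to $\pm\varphi$ and using Cauchy–Schwarz gives

$$
R\,|\langle\varphi\ell'\rangle|\le\mathcal E+\|\varphi'\|\sqrt{\mathcal E}. \tag{13}
$$

### Upper bounds from pursuit

We add an auxiliary channel $d\tilde Y=u\,dt+d\tilde W$, with an independent Brownian motion $\tilde W$. A *pursuer* is a process $\tilde X_t$ determined by $\tilde X_0$ and the paths of $Y,\tilde Y$ on $[0,t]$. The signal $u_t$ is a function of $(X_t,\tilde X_t)$. The lag $\delta=X-\tilde X$ starts uniform on a small interval, independently of everything else. An overbar denotes the long-time average $\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^T(\cdot)\,dt$.

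**Lemma 3.** *For every pursuer and every measurable $g$,*

$$
\mathcal E\le\overline{u^2+\big(h(X)-g(\tilde X)\big)^2}.
$$

*Proof.* By Eq. (11) and the chain rule,

$$
T\mathcal E\le2I(X_0;\tilde X_0)+2I(X_0,W;Y,\tilde Y\mid\tilde X_0).
$$

The first term is finite and independent of $T$. Apply Eq. (10) to the second, with drift $(h(X),u)$. The conditional mean estimates this drift at least as well as $(g(\tilde X),0)$ does. ∎

The simplest pursuer is $d\tilde X=p\,dY+d\tilde Y$ with $u=\kappa\delta$ and a constant $\kappa>0$. Then $d\delta=-\kappa\delta\,dt+dW-d\tilde W$, so $\overline{\delta^2}=1/\kappa$. Hence

$$
\mathcal E\le\kappa+\big(\sqrt\kappa+\|h-g\|\big)^2\qquad\text{whenever }\sup|g'|\le\kappa. \tag{14}
$$

### Proof of Theorem 1

*The bounds.* Equation (13) with $\varphi=1$ gives $\mathcal E\ge R\mathcal I$. Estimating $h$ by zero gives $\mathcal E\le R^2\mathcal I$. With Eq. (4), these yield Eq. (5).

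*Sharpness.* Take $\ell=-x+a\sin kx$ and let $k\to\infty$. The ratio of $\varrho$ to the standard Gaussian density tends to one uniformly, so $\mathcal I\to1+a^2/2$. Put $\varphi=\cos kx$ in Eq. (13) and divide by $k$. We have $\langle\varphi\ell'\rangle/k\to a/2$, $\|\varphi'\|/k\to1/\sqrt2$ and $\mathcal E/k\to0$. Therefore $\liminf\mathcal E\ge R^2a^2/2$. Taking $a$ large brings $\mathcal E/\mathcal I$ arbitrarily close to $R^2$.

*Equality.* At $p=1$ the two bounds coincide. For quadratic $U$, equality is Eq. (1).

Conversely, suppose $\mathcal E=R\mathcal I$. Then $\Psi=\hat h_0-h$ attains equality in Lemma 2. Its first variation must vanish in each direction $A\varphi(x)$, where $A$ is bounded and $\mathcal Y_0$-measurable and $\varphi\in C_c^\infty$. Writing hats and $\mathrm{Cov}$ for conditional means and covariances given the record, we obtain

$$
\widehat{\varphi'}=-\mathrm{Cov}(\varphi,h)\quad\text{almost surely.}
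$$

Apply this to a countable dense family of $\varphi$. The conditional law $q$ of $X_t$ then solves $q'=(h-\hat h_t)q$ in distributions, so $q\propto\exp[RU(x)-\hat h_tx]$. In particular, $\hat\varphi_t$ is a smooth function of $\hat h_t$, with derivative $-\mathrm{Cov}(\varphi,x)$.

The filtering equation for correlated noise [16] states that $\hat\varphi_t$ is a continuous semimartingale with martingale part

$$
\int\big[\mathrm{Cov}(\varphi,h)+p\,\widehat{\varphi'}\,\big]\,d\nu,\qquad d\nu=dY-\hat h\,dt .
$$

Here the integrand equals $(1-p)\,\mathrm{Cov}(\varphi,h)$. The same equation gives $\hat h_t$ a martingale part $\int\zeta\,d\nu$ for some process $\zeta$. Comparing with Itô's formula for $\hat\varphi_t$ as a function of $\hat h_t$ yields

$$
\mathrm{Cov}\big(\varphi,\,(1-p)h+\zeta_t x\big)=0
$$

for almost every time and outcome, and for all $\varphi$ in the family. Since $q>0$ everywhere, $(1-p)h(x)+\zeta_tx$ is constant in $x$. Thus $p=1$ or $\ell$ is affine. ∎

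### Proof of Theorem 2

*Preliminaries.* The infimum in Eq. (6) is unchanged if we admit all $g\in L^2(\varrho)$ of locally bounded variation, with $\int\varrho\,|dg|$ in place of $\langle|g'|\rangle$. To see this, truncate the values of $g$, freeze it outside a large interval, and mollify. Each step converges in $L^2(\varrho)$ and does not increase the weighted variation in the limit. The choice $g=h$ gives $\mathcal K\le R\Lambda_U\mathcal I$.

For smooth $g$ as in Eq. (6), integration by parts gives

$$
R\mathcal I=\langle(h-g)\ell\rangle-\langle g'\rangle\le\tfrac12\|h-g\|^2+\tfrac12\mathcal I+\langle|g'|\rangle .
$$

Since $R\ge1$, it follows that

$$
\mathcal I\le R\mathcal I\le2\mathcal K. \tag{15}
$$

*Lower bound.* Let $g(x)=\mathbb E[\hat h_0\mid X_0=x]$. Jensen's inequality gives $\|h-g\|^2\le\mathcal E$. For $\varphi\in C_c^1$ with $|\varphi|\le1$, Eq. (12) and $\mathcal I\le\mathcal E$ give

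$$
\int(\varphi\varrho)'g\,dx=\langle\varphi'(g-h)\rangle-\langle\varphi h'\rangle+\langle\varphi\ell(g-h)\rangle\le\mathcal E+\sqrt{\mathcal I\mathcal E}\le2\mathcal E .
$$

So $g$ has locally bounded variation, with $\int\varrho\,|dg|\le2\mathcal E$. Hence $\mathcal K\le3\mathcal E$.

*A local length.* Fix $g$ as in Eq. (6) and $\varepsilon>0$, and put $\mu=|g'|+\varepsilon$. Let $m_\pm$ solve

$$
\pm m_\pm'=\mu-m_\pm^2,
$$

with $m_+=\sqrt\varepsilon$ far to the left and $m_-=\sqrt\varepsilon$ far to the right. Both stay between $\sqrt\varepsilon$ and $\sqrt{\max\mu}$. Set $w=1/(m_++m_-)$. Differentiation gives $w'=w(m_+-m_-)$ and $w''=2w(\mu-m_+m_-)$, so

$$
|w'|\le1,\qquad w''\ge-\frac1{2w}. \tag{16}
$$

Integration by parts gives $\langle m_\pm^2\rangle=\langle\mu\rangle\pm\langle m_\pm\ell\rangle$. Hence $\langle m_\pm^2\rangle\le2\langle\mu\rangle+\mathcal I$, and

$$
\langle w^{-2}\rangle\le8\langle\mu\rangle+4\mathcal I. \tag{17}
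$$

For $x\le y\le x+w(x)/2$ we have $m_+(y)\le1/[w(x)-(y-x)]$. Therefore

$$
|g(y)-g(x)|\le\int_x^y\mu\le m_+(y)+\int_x^ym_+^2\le\frac3{w(x)}. \tag{18}
$$

Using $m_-$ gives the same bound for $x-w(x)/2\le y\le x$.

*A pursuer that stays within this length.* Let $p\le1$, and define

$$
r_\pm=\tfrac12w(X)\mp\delta,\qquad s=\frac1{r_+}-\frac1{r_-},\qquad \Sigma=\frac1{r_+}+\frac1{r_-}.
$$

Take $d\tilde X=p\,dY+d\tilde Y$ with $u=6s$ and $|\delta_0|\le\frac14\inf w$. The process is well defined until $r_+$ or $r_-$ reaches zero. Since $r_++r_-=w$, we have $\Sigma\le|s|+4/w$.

The drift of $r_\pm$ is $\frac14(1+p^2)(w''+w'\ell)\pm u$. Its quadratic variation grows at rate $(pw'/2)^2+(w'/2\mp1)^2+1\le7/2$. By Eq. (16), the drift of $V=-\ln r_+-\ln r_-$ is at most

$$
-6s^2+\frac\Sigma2\Big(\frac1{2w}+|\ell|\Big)+\frac78(\Sigma^2+s^2)\le-3s^2+\frac{33}{w^2}+\ell^2 .
$$

Here we bounded the middle term by $\Sigma^2/8+1/(4w^2)+\ell^2$, and then used $\Sigma^2\le2s^2+32/w^2$.

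The function $V$ is bounded below, and its initial value is bounded. Stop the process when $V$ reaches a high level, take expectations, and let the level tend to infinity. This shows that $r_\pm$ never vanish and that $\overline{s^2}\le11\langle w^{-2}\rangle+\mathcal I/3$.

Thus $|\delta|<w(X)/2$ at all times, and Eq. (18) gives

$$
\big(h(X)-g(\tilde X)\big)^2\le2\big(h(X)-g(X)\big)^2+18/w(X)^2 .
$$

Lemma 3 and Eq. (17) now yield

$$
\mathcal E\le414\langle w^{-2}\rangle+12\mathcal I+2\|h-g\|^2\le3312\langle\mu\rangle+1668\,\mathcal I+2\|h-g\|^2 .
$$

Let $\varepsilon\to0$, minimize over $g$, and use Eq. (15). The result is $\mathcal E\le6648\,\mathcal K$, which proves Eq. (7).

*The weak-actuation limit.* Since $4R\sqrt{\mathcal T_{\rm FB}}\to1$ as $p\to0$, Eq. (8) is equivalent to $\mathcal E/R\to\langle|\ell'|\rangle$. Dividing Eq. (13) by $R$, letting $R\to\infty$, and then optimizing $\varphi$ gives $\liminf\mathcal E/R\ge\langle|\ell'|\rangle$.

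For the converse, fix $\varepsilon>0$. Put $\kappa(x)=\sqrt{\ell'(x)^2+\varepsilon^2}$ and $A=\varepsilon^{-1}\sup|\ell'|\sup|\ell''|$. Use the pursuer

$$
d\tilde X=p\,dY+\frac{\ell'(\tilde X)\,[dY-h(\tilde X)\,dt]+\varepsilon\,d\tilde Y}{\kappa(\tilde X)},\qquad u=R\,(\varepsilon\delta+A\delta|\delta|).
$$

The equation for $\tilde X$ has Lipschitz coefficients, so $\tilde X$ is determined by $\tilde X_0$, $Y$ and $\tilde Y$. The lag has quadratic variation rate $2$ and a drift $-b$. Taylor expansion of $\ell$ about $\tilde X$, with our choice of $A$, gives

$$
\delta b\ge R\varepsilon\delta^2,\qquad b=R\,[\kappa(X)\delta+O(\delta^2)].
$$

Implied constants here depend only on $U$ and $\varepsilon$. The first relation rules out explosion. With Itô's formula for $\delta^2$ and $\delta^4$, it also gives $\overline{\delta^4}=O(R^{-2})$.

The drift of $\kappa(X)\delta^2$ is

$$
2\kappa(X)-2R\kappa(X)^2\delta^2+O\big(R|\delta|^3+|\delta|+(1+|X|)\delta^2\big).
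$$

Its long-time mean vanishes, so $R\,\overline{\kappa(X)^2\delta^2}=\langle\kappa\rangle+O(R^{-1/2})$. Moreover,

$$
u^2+\big(h(X)-h(\tilde X)\big)^2=R^2\big[\kappa(X)^2\delta^2+O(|\delta|^3+\delta^4)\big].
$$

Lemma 3 with $g=h$ gives $\mathcal E\le R\langle\kappa\rangle+O(R^{1/2})$. Let $p\to0$ and then $\varepsilon\to0$. ∎

### Proof of the Corollary

Constants here depend only on $\alpha$. Both $U+x^2/2$ (after subtracting a constant) and $\ell+x$ are bounded uniformly in $N$. Hence $\varrho$ is comparable to the standard Gaussian density, and $\mathcal I\asymp1$ by the Cramér–Rao inequality.

For $p\le1$ we have $\frac14\le R\sqrt{\mathcal T_{\rm FB}}\le\frac12$. In the stated range we can therefore choose $k=2^j$, with $0\le j\le N$, such that $k\le R^{1/(1+\alpha)}<2k$.

For the upper bound, let $g$ be $h$ with all frequencies above $k$ removed. Then $\sup|g'|\le CRk^{1-\alpha}$ and $\|h-g\|\le CRk^{-\alpha}$, so Eq. (14) gives $\mathcal E\le Ck^2$.

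For the lower bound, every $g$ in Eq. (6) satisfies

$$
\pi Rk^{-\alpha}=\int_0^{2\pi}(h-g)\cos kx\,dx-\frac1k\int_0^{2\pi}g'\sin kx\,dx\le C\Big(\|h-g\|+\frac{\langle|g'|\rangle}k\Big).
$$

The left side is at least $\pi k$, so $\mathcal K\ge k^2/C$. With Eq. (7), we obtain $\mathcal E\asymp k^2\asymp\mathcal T_{\rm FB}^{-1/(1+\alpha)}$. Equation (4) completes the proof. ∎

### Proof of Theorem 3

Put $\lambda=\Lambda^{1/(n+1)}$.

*Lower bound.* Every error factor is at least one, so we may assume $\lambda>5$. For $z\in[0,1]^{n+1}$ and large $M$, define

$$
U_z(x)=-\frac{x^2}2-\sum_{j=1}^{n+1}\frac{z_jb_j}{k_j^2}\cos k_jx,\qquad b_j=\lambda^j-\lambda^{j-1},\qquad k_j=M^{2j}.
$$

All limits below are as $M\to\infty$, uniformly in $z$. The ratio of $\varrho$ to the standard Gaussian density tends to one uniformly, and $\mathcal I\to1$. The ruggedness is at most $1+(\Lambda-1)/\sqrt2+o(1)$, which is below $\Lambda$.

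Consider a cell with $p<1$ and $R=R_j=M^{4j+2}$.

- If $z_j=1$, use Eq. (13) with $\varphi=\cos k_jx$. It gives $b_j/2-o(1)\le\mathcal E/R_j+M^{-1}\sqrt{\mathcal E/R_j}$. Hence $\mathcal E/R_j\ge b_j/2-o(1)$.
- If $z_j=0$, let $g$ be $h$ without the ripples of index above $j$. Then $\sup|g'|\le R_j\lambda^{j-1}$ and $\|h-g\|\le\Lambda\sqrt{R_j}/M$. Equation (14) gives $\mathcal E/R_j\le2\lambda^{j-1}+o(1)$.

The two cases differ in $\mathcal E/\mathcal I$ by a factor of at least $(\lambda-1)/4-o(1)$. Fix $M$ so large that this exceeds $\lambda/5$ for every $j$.

The boundary of the cube $[0,1]^{n+1}$ is an $n$-sphere, with antipodal map $z\mapsto\mathbf 1-z$. By the Borsuk–Ulam theorem, a continuous map from it to $\mathbb R^n$ takes equal values at some antipodal pair. Thus there is a boundary point $z$ at which $U_z$ and $U_{\mathbf 1-z}$ share all $n$ shape variables. For some $j$, one of the two has $j$th coordinate $1$ and the other has $0$.

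Place the same cell, with $R=R_j$, in both landscapes, and choose the two widths $L$ so that the values of $\mathcal T_{\rm FF}$ agree. Then $\Phi$ makes the same prediction for both. By Eq. (4), their performances differ by a factor above $\lambda/5$. The prediction is therefore wrong by a factor of at least $\sqrt{\lambda/5}$ for one of them.

*Upper bound.* For $j=1,\dots,n$, define

$$
\theta_j(U)=\frac1{\mathcal I}\inf\big\{\|\ell-g\|^2:\ \langle|g'|\rangle\le\lambda^j\mathcal I\big\},
$$

with $g$ as in Eq. (6). These quantities are dimensionless. To check continuity, add sinusoids of fixed frequencies and amplitude $O(\varepsilon)$ to $U$. This changes $\ln\varrho$ and $\ell$ uniformly by $O(\varepsilon)$, so a feasible $g$ remains feasible after multiplication by $1-O(\varepsilon)$. Near-minimizers are bounded in $L^2(\varrho)$, because $g=0$ is feasible. Applying this comparison in both directions shows that $\theta_j$ changes by $O(\varepsilon)$.

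Set $\theta_{n+1}=0$ and

$$
Q=\min_{1\le j\le n+1}\big(R\lambda^j+R^2\theta_j\big).
$$

We claim that $\mathcal K\le\mathcal IQ\le3\lambda\mathcal K$. For the first inequality, use $Rg$ as a competitor in Eq. (6) when $j\le n$, and use $\mathcal K\le R\Lambda\mathcal I$ when $j=n+1$.

For the second, take any competitor $Rg$, with value $K_g=R\langle|g'|\rangle+R^2\|\ell-g\|^2$. Let $j$ be the least index in $\{1,\dots,n\}$ with $\langle|g'|\rangle\le\lambda^j\mathcal I$, or $j=n+1$ if there is none. Then $R^2\mathcal I\theta_j\le K_g$. By the choice of $j$ and Eq. (15),

$$
R\lambda^j\mathcal I\le\lambda R\max\{\mathcal I,\langle|g'|\rangle\}\le2\lambda K_g .
$$

Adding the two bounds and minimizing over $g$ proves the claim.

Theorem 2 now gives $Q/(9\lambda)\le\mathcal E/\mathcal I\le C_0Q$. The prediction

$$
\Phi=3\sqrt{\lambda/C_0}\;\frac{\mathcal T_{\rm FF}}Q
$$

depends only on $\mathcal T_{\rm FF}$, $\mathcal T_{\rm FB}$ and $\theta_1,\dots,\theta_n$. By Eq. (4), its error factor is at most $3\sqrt{C_0\lambda}$. ∎
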